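# Rank-score inference on many quantiles: a sharp threshold for the number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many quantile levels can be tested jointly by regression rank-scores. The multivariate rank-score statistic is known to be asymptotically $\chi^2_k$ for a fixed number $k$ of fixed levels. We prove that, on an equally spaced grid, the approximation holds whenever $k=o(n^{2/3})$. This order cannot be improved: beyond it, the size of the test can tend to one in a $2\times2$ factorial design. We then introduce a corrected statistic that is valid for $k=o(n/\log^3 n)$ and for every weighting matrix. The results cover irregular grids, levels approaching $0$ and $1$, estimated scales and local alternatives, and they give familywise error control by closed testing.

## 1 Introduction

A covariate may affect one part of a response distribution and leave the rest unchanged. Quantile regressions are therefore usually fitted at several levels. Large samples, such as those of biobank studies, make it natural to refine the grid and extend it into the tails. One then needs to know whether a joint test keeps its level.

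De Santis, Vesely and Andreella (2025) consider the location-scale model and combine the rank-scores at $k$ levels into a quadratic form $T_n$. Their main result, Theorem 2 of that paper, gives a $\chi^2_k$ null limit for a fixed set of levels. They extend it to local alternatives and other weighting matrices, and use the resulting tests in closed testing. Their argument rests on the weak convergence of the rank-score process (Gutenbrunner and Jurečková, 1992; see also Koenker and Machado, 1999).

A closely related statistic, built from residual signs, is the QRank test of Song et al. (2017). Jiang and Wang (2026) derive minimax weights for such scores, again on a fixed grid. Jacobson, Ham and Sherwood (2026) treat high-dimensional heteroscedastic models, using suprema over a compact range of levels.

These results do not describe $T_n$ when $k$ grows, because $T_n$ magnifies the small increments of the process. On an equally spaced grid, a uniform approximation with error $a_n$ only bounds the error in the standardized score vector by a multiple of $ka_n$. Used in this way, the Bahadur representation stops near $k=n^{1/4}$. Even the nearly root-$n$ accuracy obtained by Portnoy (2012) for regression quantiles would stop near $k=n^{1/2}$. The theory of Pearson's statistic with many cells (Holst, 1972; Morris, 1975) does not apply either, since here the cells are bounded by fitted hyperplanes.

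For equally spaced levels under the null hypothesis, our results are as follows.

1. The $\chi^2_k$ approximation to $T_n$ holds whenever $k=o(n^{2/3})$ (Theorem 3).
2. The threshold is sharp. In a $2\times2$ factorial design with $k^{3/2}/n\to c$, the size tends to $1-\Phi(z_{1-\alpha}-\sqrt2\,c)$ (Theorem 4).
3. A corrected statistic is valid for $k=o(n/\log^3n)$, whatever the weighting matrix (Theorem 5).

We know of no earlier result of this kind for rank-score statistics. The price, compared with De Santis et al. (2025), is that we assume bounded covariates and a smoother error density.

The proofs do not use a Bahadur representation. Koenker and Bassett (1978) observed that a regression quantile does not change when observations move without crossing the fitted hyperplane. We deduce that the region below the fit is a stopping set, in the sense used for random fields (Kurtz, 1980; Rozanov, 1982). This yields exact martingales, running both upwards and downwards through the levels. Martingale transformations were used for a different purpose by Khmaladze (1981) and Koenker and Xiao (2002).

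Section 2 gives the model and Section 3 recalls closed testing. Section 4 develops the martingale approximation. Section 5 establishes the threshold for $T_n$, and Section 6 treats the corrected statistic. Section 7 discusses what remains open.

## 2 Setting

We observe
$$Y_i=x_i\beta+z_i^\top\gamma+\sigma_iU_i,\qquad \sigma_i=x_i\theta+z_i^\top\eta,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R$ and $z_i\in\mathbb R^p$ are nonrandom and the $U_i$ are independent with distribution function $F$. The quantile coefficients are $\beta(\tau)=\beta+\theta F^{-1}(\tau)$ and $\gamma(\tau)=\gamma+\eta F^{-1}(\tau)$. Given levels $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$, the hypotheses are
$$H_0^j:\ \beta(\tau_j)=\beta_0(\tau_j),\qquad j=1,\dots,k.$$
Only $p$ and $F$ are fixed. Everything else may depend on $n$.

Write $\nabla$ for the backward difference in $j$, and set
$$\pi_j=\nabla\tau_j,\qquad m=n\min_{1\le j\le k+1}\pi_j,\qquad \bar\tau=\min(\tau,1-\tau).$$
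Unless other boundary values are given, a vector $v\in\mathbb R^k$ is extended by $v_0=v_{k+1}=0$. The letter $C$ and the symbol $O(\cdot)$ refer to constants free of $n$, $i$ and $j$, and bounds are meant for large $n$.

**Assumption 1.** $F$ has a density $f$ that is positive and continuous on $\{0<F<1\}$. With $\varphi=f\circ F^{-1}$, the function $\Lambda=\log\varphi$ is twice differentiable, with $|\Lambda'(\tau)|\le C/\bar\tau$ and $|\Lambda''(\tau)|\le C/\bar\tau^2$.

**Assumption 2.** The design matrix $[X\ Z]$ has uniformly bounded entries, $Z$ contains an intercept, and the eigenvalues of $n^{-1}[X\ Z]^\top[X\ Z]$ are bounded away from zero.

**Assumption 3.** $C^{-1}\le\sigma_i\le C$.

Let $d=X-Z\lambda$, with $\lambda$ chosen so that $\sum_i d_iz_i/\sigma_i=0$. The $d_i$ are bounded, and $V_n=n^{-1}\sum d_i^2$ and $J_n=n^{-1}\sum d_i^2/\sigma_i$ are bounded away from zero. Let $\Delta$ have entries $\min(\tau_j,\tau_l)-\tau_j\tau_l$. The departure from the null hypothesis is measured by
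$$\psi_j=\varphi(\tau_j)\{\beta(\tau_j)-\beta_0(\tau_j)\},\qquad g=n^{1/2}J_n\psi,\qquad \zeta_n=g^\top\Delta^{-1}g/V_n .$$

**Assumption 4.** With $\ell=\log n+\zeta_n$, we have $\varepsilon_n^2:=\ell^2\log n/m\to0$.

Assumption 1 is a second-order version of the condition of Csörgő and Révész (1978). It holds for the normal, logistic, Student, exponential and uniform laws. Assumptions 2 and 3 allow discrete as well as continuous covariates. Under the null hypothesis, Assumption 4 says only that $m/\log^3n\to\infty$.

We finish with some notation for the grid. Let $\kappa_j=1/(1-\tau_j)$ for $0\le j\le k$, and $\nu_j=\nabla\kappa_j=\pi_j\kappa_j\kappa_{j-1}$. Define the $k\times k$ matrix $L$ by
$$(Lv)_j=\nu_j^{-1/2}(\kappa_jv_j-\kappa_{j-1}v_{j-1}).$$
Since $\kappa_j\kappa_l\Delta_{jl}=\kappa_j-1$ for $j\le l$, we have $L\Delta L^\top=I$. Together with the usual formula for the density of a Brownian bridge, this gives
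$$\|Lv\|^2=v^\top\Delta^{-1}v=\sum_{j=1}^{k+1}(\nabla v_j)^2/\pi_j.\tag{1}$$
Put $\delta=(\ell/m)^{1/2}$ and $\delta_j=(\ell\kappa_j/n)^{1/2}\le\delta$. As $n\bar\tau_j\ge m\min(j,k+1-j)$,
$$\sum_{j=1}^k\frac1{n\bar\tau_j}\le \frac{C\log n}m,\qquad \sum_{j=1}^k\delta_j^2\le C\varepsilon_n^2.\tag{2}$$
The Kolmogorov distance between two laws is denoted by $d_K$.

## 3 Closed testing principle

Suppose that $K$ levels are of interest and that a local test is available for every intersection of the $K$ hypotheses. Closed testing (Marcus, Peritz and Gabriel, 1976) rejects the intersection indexed by $\mathcal C$ when the local tests reject for all index sets containing $\mathcal C$. The familywise error rate (FWER) is the probability of rejecting some true intersection.

If $\mathcal K_0$ indexes the true hypotheses, the FWER is at most the probability that the local test for $\mathcal K_0$ rejects. No union bound over the $2^K$ intersections is needed. However, $\mathcal K_0$ is unknown, so we must treat irregular grids even when the full grid is equally spaced. Below, $\tau_1,\dots,\tau_k$ are the levels of an arbitrary intersection.

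## 4 Rank-score process on a fine grid

Let $\hat\gamma_j$ be the lexicographically smallest minimizer of
$$b\mapsto\sum_i\rho_{\tau_j}\{Y_i-x_i\beta_0(\tau_j)-z_i^\top b\},\qquad \rho_\tau(t)=t(\tau-\mathbf 1\{t<0\}).$$
Put $\hat y_{ij}=x_i\beta_0(\tau_j)+z_i^\top\hat\gamma_j$ and $h_j=\{i:Y_i=\hat y_{ij}\}$. The vectors $z_i$, $i\in h_j$, span $\mathbb R^p$, for otherwise $\hat\gamma_j$ would be interior to a segment of minimizers. Since the responses have densities, $|h_j|=p$ almost surely.

The regression rank-scores $\hat a_{ij}\in[0,1]$ solve the dual problem. They equal $1$ above the fit and $0$ below it, and their values on $h_j$ are determined by
$$\sum_i z_i\{\hat a_{ij}-(1-\tau_j)\}=0.\tag{3}$$
They do not depend on which minimizer is selected. We also use the rounded scores
$$a_{ij}=\mathbf 1\{Y_i>\hat y_{ij}\},\qquad b_{ij}=a_{ij}-(1-\tau_j),\qquad W_j(c)=\sum_ic_ib_{ij}\quad(c\in\mathbb R^n),$$
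with $a_{i0}=1$, $a_{i,k+1}=0$ and $b_i=(b_{i1},\dots,b_{ik})^\top$.

Let $F_i$ be the distribution function of $Y_i$. Put $\omega_i=F_i(Y_i)$ and $t_{ij}=F_i(\hat y_{ij})$, with $t_{i0}=0$ and $t_{i,k+1}=1$. Define
$$\mathcal R_j=\Big\{i:Y_i>\max_{1\le l\le j}\hat y_{il}\Big\},\qquad t^*_{ij}=\max_{0\le l\le j}t_{il},$$
with $\mathcal R_0=\{1,\dots,n\}$. Let $N=(N_1,\dots,N_k)^\top$ be an auxiliary standard normal vector, independent of the data. Let $\mathcal F_j$ be generated by $\hat\gamma_1,\dots,\hat\gamma_j$, by $\mathcal R_j$, by the responses outside $\mathcal R_j$, and by $N_1,\dots,N_j$. These $\sigma$-fields increase with $j$.

Although each fit is computed from all the data, the following property is exact.

**Lemma 1.** *Given $\mathcal F_j$, the variables $\omega_i$, $i\in\mathcal R_j$, are independent and uniform on $(t^*_{ij},1)$. The same holds if the lexicographically largest minimizers are used.*

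*Proof.* Consider the event $E$ on which $\mathcal R_j,h_1,\dots,h_j$ take prescribed values. The sets $h_l$ are disjoint from $\mathcal R_j$, and $\hat\gamma_l$ interpolates the observations in $h_l$. On $E$, the envelope $\max_{l\le j}\hat y_{il}$ is therefore a function of the responses outside $\mathcal R_j$.

Take a point of $E$ and move the responses in $\mathcal R_j$ to any other values above the envelope. For $l\le j$, the $l$th objective changes only by a constant in a neighbourhood of $\hat\gamma_l$. For a convex function, being the lexicographically smallest or largest minimizer is a local property. Hence the fits are unchanged and the new point lies in $E$.

Thus, when the responses outside $\mathcal R_j$ are fixed, the section of $E$ is either empty or the whole orthant above the envelope. Independence and Fubini's theorem complete the proof. ∎

To control the fitted levels, set
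$$\Psi(\tau,s)=F\{F^{-1}(\tau)+s/\varphi(\tau)\},\qquad w_i=\frac1{\sigma_i}\binom{x_i}{z_i},\qquad \vartheta_j=\binom{-\psi_j}{\varphi(\tau_j)\{\hat\gamma_j-\gamma(\tau_j)\}},$$
with $\vartheta_0=\vartheta_{k+1}=0$. Then $t_{ij}=\Psi(\tau_j,w_i^\top\vartheta_j)$ for $1\le j\le k$. Define functions $\epsilon_1,\epsilon_2$ of $(\tau,s)$ by
$$\Psi=\tau+s+\epsilon_1,\qquad \frac1{1-\Psi}=\frac1{1-\tau}+\frac{s+\epsilon_2}{(1-\tau)^2}.$$

**Lemma 2.** *There is $c_0>0$ such that, for $|s|\le c_0\bar\tau$ and $\epsilon\in\{\epsilon_1,\epsilon_2\}$,*
$$|\epsilon|\le Cs^2/\bar\tau,\qquad|\partial_s\epsilon|\le C|s|/\bar\tau,\qquad|\partial_\tau\epsilon|\le Cs^2/\bar\tau^2.$$

*Proof.* By Assumption 1, $\varphi(t)/\varphi(\tau)$ is bounded above and away from zero for $|t-\tau|\le\bar\tau/2$. The identity $\int_\tau^\Psi dt/\varphi(t)=s/\varphi(\tau)$ then gives $|\Psi-\tau|\le C|s|\le\bar\tau/2$ when $c_0$ is small. Therefore
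$$\partial_s\Psi=e^{\Lambda(\Psi)-\Lambda(\tau)}=1+O(|s|/\bar\tau),$$
which gives the first two bounds for $\epsilon_1$. Taylor's formula now yields $\Lambda(\Psi)-\Lambda(\tau)=s\Lambda'(\tau)+O(s^2/\bar\tau^2)$, so
$$\partial_\tau\Psi=e^{\Lambda(\Psi)-\Lambda(\tau)}\{1-s\Lambda'(\tau)\}=1+O(s^2/\bar\tau^2).$$
The bounds for $\epsilon_2$ follow from $\epsilon_2=\epsilon_1+(s+\epsilon_1)^2/(1-\Psi)$ and $1-\Psi\ge\bar\tau/2$. ∎

**Lemma 3.** *Let Assumptions 1–4 hold, and take a fixed number of nonrandom vectors $c$ with uniformly bounded entries. There is an event $\Omega$, of probability at least $1-n^{-2}$, on which*
$$\|\vartheta_j-\vartheta_l\|+|t_{ij}-t_{il}-(\tau_j-\tau_l)|+\frac{|W_j(c)-W_l(c)|}n\le C\Big\{\frac{\ell(\tau_j-\tau_l)}n\Big\}^{1/2}$$
*for all these $c$, all $i$ and all $0\le l<j\le k+1$.*

*Proof.* Add the columns of $Z$ to the list of vectors. Let $\mathcal T$ consist of the vectors $(F_i(x_ib_0+z_i^\top b))_{i\le n}$, for $(b_0,b)\in\mathbb R^{p+1}$, together with the constant vectors $0$ and $1$. With probability at least $1-n^{-2}$,
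$$\Big|\sum_ic_i\big(\mathbf 1\{\omega_i\le t_i\}-t_i-\mathbf 1\{\omega_i\le t_i'\}+t_i'\big)\Big|\le C\big\{(\|t-t'\|_1\log n)^{1/2}+\log n\big\}\tag{4}$$
for all $t,t'\in\mathcal T$.

To see this, round every coordinate down to a multiple of $1/n$. The rounded vector is determined by the position of $(b_0,b)$ relative to at most $n^2$ hyperplanes, so it takes at most $n^C$ values. Bernstein's inequality and a union bound give (4) for the rounded vectors. They also show that, for each rounded vector, at most $C\log n$ of the $\omega_i$ lie within $1/n$ of its $i$th coordinate. This controls the rounding error. Let $\Omega$ be the event (4).

By (1) and the Cauchy–Schwarz inequality,
$$|\psi_j-\psi_l|\le C\{\ell(\tau_j-\tau_l)/n\}^{1/2}.\tag{5}$$
Fix $1\le j\le k$ and take $\|v\|=A(\ell\bar\tau_j/n)^{1/2}$, with $A$ a constant. A subgradient of the $j$th objective at $\gamma(\tau_j)+v/\varphi(\tau_j)$ is $\sum_iz_i(\mathbf 1\{\omega_i\le t_i\}-\tau_j)$, where $t_i=\Psi\{\tau_j,(z_i^\top v-x_i\psi_j)/\sigma_i\}$. Apply Lemma 2, (5), and (4) with $t'=0$ if $\tau_j\le1/2$ and $t'=1$ otherwise. The subgradient equals
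$$\Big(\sum_i z_iz_i^\top/\sigma_i\Big)v+O\{(n\ell\bar\tau_j)^{1/2}\}+O(A^2\ell).$$
For $A$ large enough, its inner product with $v$ is positive for all large $n$. By convexity, all minimizers lie inside this sphere. Hence $\|\vartheta_j\|\le C(\ell\bar\tau_j/n)^{1/2}$, and Lemma 2 gives
$$t_{ij}=\tau_j+w_i^\top\vartheta_j+O(\ell/n).\tag{6}$$

Now let $\pi=\tau_j-\tau_l\ge\ell/n$ and $D=\|\vartheta_j-\vartheta_l\|$. From (4) and (6),
$$W_j(c)-W_l(c)=-\sum_ic_iw_i^\top(\vartheta_j-\vartheta_l)+O\big[\{n\ell(\pi+D)\}^{1/2}\big].$$
When $c$ is a column of $Z$, the left side is $O(1)$ by (3). Together with (5), this gives $D\le C\{\ell(\pi+D)/n\}^{1/2}$, and thus $D\le C(\ell\pi/n)^{1/2}$. The other two bounds follow from (6) and the last display. ∎

Since $m/\ell\to\infty$, on $\Omega$ each $t_{ij}$ increases with $j$. The fitted hyperplanes then do not cross at any design point.

We can now approximate the whole standardized score vector in Euclidean norm. Write $q_j(c)=n^{-1}\sum_ic_i^2(Lb_i)_j^2$.

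**Theorem 1.** *Let Assumptions 1–4 hold. Let $c$ be nonrandom, with bounded entries and $\sum_ic_iz_i/\sigma_i=0$, and put $J(c)=n^{-1}\sum_ic_ix_i/\sigma_i$.*

*(a) There are $(\mathcal F_j)$-martingale differences $\xi_1,\dots,\xi_k$ with $E\xi_j^2\le C$ such that, with probability tending to one,*
$$\|n^{-1/2}LW(c)-n^{1/2}J(c)L\psi-\xi\|\le C\varepsilon_n.$$

*(b) If $n^{-1}\sum c_i^2=1$, there are also martingale differences $\xi_j'$ such that $\sum_j\{\xi_j^2-\xi_j'-q_j(c)\}^2\le C\varepsilon_n^2$ with probability tending to one. The quadratic Wasserstein distance between the law of $(\xi_j,\xi_j')$ given $\mathcal F_{j-1}$ and the law of $(N_j,N_j^2-1)$ is bounded, almost surely and for all $j$, by a nonrandom sequence tending to zero.*

*Proof.* Apply Lemma 3 to the vectors $1$, $c$, $c^2=(c_i^2)_i$ and the coordinates of $(c_iw_i)_i$. Let $\hat\kappa_{ij}=1/(1-t^*_{ij})$. On $\Omega$,
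$$\hat\kappa_{ij}/\kappa_j=1+O(\delta_j),\qquad\nabla\hat\kappa_{ij}/\nu_j=1+O\big[\delta_j+\{\ell/(n\pi_j)\}^{1/2}\big].\tag{7}$$
In particular, $|\nabla\hat\kappa_{ij}-\nu_j|\le C_1\delta\nu_j$ for some constant $C_1$.

Let $\Omega_j=\{\Pr(\Omega^c\mid\mathcal F_j)\le1/n\}$. By Doob's inequality, all the $\Omega_j$ occur together with probability at least $1-1/n$. Any $\mathcal F_j$-measurable bound that holds on $\Omega$ also holds almost surely on $\Omega_j$.

*Construction.* Off $\Omega_{j-1}$, set $(\xi_j,\xi_j')=(N_j,N_j^2-1)$. On $\Omega_{j-1}$, let
$$M_i(s)=s\,\mathbf 1\{(1-\omega_i)^{-1}>s\},\qquad P_i=\hat\kappa_{i,j-1}+(1+C_1\delta)\nu_j,$$
$$D_i=\frac{c_i\{M_i(P_i)-M_i(\hat\kappa_{i,j-1})\}}{(n\nu_j)^{1/2}},\qquad D_i^\circ=\frac{c_i\{M_i(P_i\wedge\hat\kappa_{ij})-M_i(\hat\kappa_{i,j-1})\}}{(n\nu_j)^{1/2}},$$
and set
$$\xi_j=\sum_iD_i^\circ,\qquad\xi_j'=\sum_{i\ne i'}D_i^\circ D_{i'}^\circ .$$

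By Lemma 1, for finite $\mathcal F_l$-measurable $s_i\ge1$, the variables $M_i(s_i)$ are independent given $\mathcal F_l$, with means $M_i(s_i\wedge\hat\kappa_{il})$. Their conditional variances are $\hat\kappa_{il}(s_i-\hat\kappa_{il})_+$ for $i\in\mathcal R_l$, and zero otherwise.

Taking $l=j-1$ shows that the $D_i$ are independent and centred given $\mathcal F_{j-1}$. Taking $l=j$ shows that
$$\xi_j=E\Big(\sum_iD_i\,\Big|\,\mathcal F_j\Big),\qquad\xi_j'=E\Big(\sum_{i\ne i'}D_iD_{i'}\,\Big|\,\mathcal F_j\Big).\tag{8}$$
Thus $\xi_j$ and $\xi_j'$ are martingale differences.

*Conditional law.* We work on $\Omega_{j-1}$. Since $\kappa_j^2/\nu_j=1/\pi_j+\kappa_j\le2n/m$, we have $|D_i|\le Cm^{-1/2}$. By (7) and Lemma 3,
$$\operatorname{var}\Big(\sum_iD_i\,\Big|\,\mathcal F_{j-1}\Big)=\frac{1+C_1\delta}n\sum_{i\in\mathcal R_{j-1}}c_i^2\hat\kappa_{i,j-1}=\frac1n\sum_ic_i^2+O(\delta).$$
Rosenthal's inequality bounds every conditional moment of $\sum D_i$ and $\sum D_i^2$. By (8) and Jensen's inequality, $\xi_j$ and $\xi_j'$ have bounded conditional fourth moments.

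For part (b), suppose that $n^{-1}\sum c_i^2=1$. On $\Omega$ the $a_{ij}$ are nonincreasing in $j$, so
$$q_j(c)=\frac1n\sum_ic_i^2\Big(\nu_ja_{ij}-\frac{\kappa_{j-1}^2}{\nu_j}\nabla a_{ij}\Big)=1+\frac{\nu_jW_j(c^2)}n-\frac{\kappa_{j-1}}{\kappa_j}\,\frac{\nabla W_j(c^2)}{n\pi_j}.\tag{9}$$
By Lemma 3, this is $1+O(\delta)$.

On $\Omega$, the sum $\sum_i(D_i^\circ)^2$ is obtained from the middle expression of (9) by two substitutions. In the first term, $\nu_j$ becomes $(\nabla\hat\kappa_{ij})^2/\nu_j$. In the second, $\kappa_{j-1}$ becomes $\hat\kappa_{i,j-1}$. The two terms contribute $O(\pi_j\kappa_{j-1})$ and $O(1)$ respectively, and $\pi_j\kappa_{j-1}\le1$. Hence (7) gives
$$\xi_j^2-\xi_j'=\sum_i(D_i^\circ)^2=q_j(c)+O(\delta_j).\tag{10}$$
With (2), this proves the first claim of (b).

By the Berry–Esseen theorem, the law of $\sum D_i$ given $\mathcal F_{j-1}$ is within $O(\delta)$ of the standard normal law in Kolmogorov distance. On $\Omega$ we have $0\le P_i-\hat\kappa_{ij}\le2C_1\delta\nu_j$, and so $\operatorname{var}(\sum D_i\mid\mathcal F_j)=O(\delta)$. Recall also that $\Pr(\Omega^c\mid\mathcal F_{j-1})\le1/n$.

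By (8), (10) and Chebyshev's inequality, $\xi_j-\sum D_i$ and $\xi_j'-(\xi_j^2-1)$ therefore tend to zero in conditional probability, at a nonrandom rate free of $j$. This gives uniform weak convergence of the conditional law of $(\xi_j,\xi_j')$. The bounded fourth moments strengthen it to uniform Wasserstein convergence, which proves (b).

*Remainder.* We return to general $c$ and work on $\Omega\cap\bigcap_j\Omega_j$, where
$$\xi_j=(n\nu_j)^{-1/2}\,\nabla\Big(\sum_ic_ia_{ij}\hat\kappa_{ij}\Big).$$
Write $\epsilon_{ij}=\epsilon_2(\tau_j,w_i^\top\vartheta_j)$. Substitute $\hat\kappa_{ij}=\kappa_j+\kappa_j^2(w_i^\top\vartheta_j+\epsilon_{ij})$ and $a_{ij}=b_{ij}+1/\kappa_j$, and use $\sum_ic_iw_i^\top\vartheta_j=-nJ(c)\psi_j$. This gives
$$\xi=n^{-1/2}L\{W(c)-nJ(c)\psi+H\},\qquad H_j=\kappa_j\vartheta_j^\top\sum_ic_iw_ib_{ij}+\kappa_j\sum_ic_ia_{ij}\epsilon_{ij}.$$
By Lemmas 2 and 3,
$$\|\vartheta_j\|\le C\Big(\frac{\ell\bar\tau_j}n\Big)^{1/2},\quad\Big\|\sum_ic_iw_ib_{ij}\Big\|\le C(n\ell\bar\tau_j)^{1/2},\quad\sum_ia_{ij}\le\frac{Cn}{\kappa_j},\quad|\epsilon_{ij}|\le\frac{C\ell}n.\tag{11}$$
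Hence $|H_j|\le C\ell$. We claim that, for $1\le j\le k+1$,
$$(\nabla H_j)^2\le C\ell^2\pi_j/\max(\bar\tau_{j-1},\bar\tau_j).\tag{12}$$
If $\pi_j>\min(\bar\tau_{j-1},\bar\tau_j)$, the maximum is below $2\pi_j$, and (12) follows from the bound on $H$.

Otherwise, $\bar\tau$ and $1-\tau$ vary by at most a factor of two on $[\tau_{j-1},\tau_j]$. We then have $\nabla\kappa_j\le C\kappa_j\pi_j/\bar\tau_j$ and $\sum_i|\nabla a_{ij}|\le Cn\pi_j$. Lemma 3 bounds the increments of the first two quantities in (11) by the same expressions with $\pi_j$ in place of $\bar\tau_j$. The derivative bounds of Lemma 2 give $|\nabla\epsilon_{ij}|\le C(\ell/n)(\pi_j/\bar\tau_j)^{1/2}$. Each factor in $H_j$ thus changes by at most $C(\pi_j/\bar\tau_j)^{1/2}$ times its bound, which proves (12).

Finally, (1), (2) and (12) give $n^{-1}\|LH\|^2\le C\ell^2\log n/m$. This proves (a). ∎

From now on, let
$$u=(nV_n)^{-1/2}LW(d),\qquad q_j=q_j(V_n^{-1/2}d),\qquad\mu=V_n^{-1/2}Lg,$$
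so that $\|\mu\|^2=\zeta_n$. For a nonrandom symmetric matrix $G\ne0$, which may depend on $n$, define
$$Q_G(u,q)=u^\top Gu-\sum_jG_{jj}(q_j-1),\qquad s_G^2=\operatorname{tr}(G^2)+\|G\mu\|^2 .$$

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) If $\|u^\dagger-u\|+\|q^\dagger-q\|=o_p(1)$, then $Q_G(u^\dagger,q^\dagger)=Q_G(u,q)+o_p(s_G)$.*

*(b) If $T=Q_G(u,q)+o_p(s_G)$, then $d_K\{T,(\mu+N)^\top G(\mu+N)\}\to0$.*

*Proof.* Rescale so that $s_G=1$, and apply Theorem 1 with $c=V_n^{-1/2}d$, noting that $J(d)=J_n$. Martingale differences are orthogonal, so $\|G(\mu+\xi)\|=O_p(1)$. By the Cauchy–Schwarz inequality, both $Q_G(u,q)$ and $Q_G(u^\dagger,q^\dagger)$ differ by $o_p(1)$ from
$$\Pi=\operatorname{tr}G+\mu^\top G\mu+2\mu^\top G\xi+\sum_{j\ne l}G_{jl}\xi_j\xi_l+\sum_jG_{jj}\xi_j'.$$
This proves (a).

For (b) we use Lindeberg's replacement method, as applied to polynomials by Rotar' (1979). Replace $(\xi_j,\xi_j')$ by $(N_j,N_j^2-1)$ for $j=k,k-1,\dots,1$. This turns $\Pi$ into $\Pi^\circ=(\mu+N)^\top G(\mu+N)$.

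At step $j$, condition on $\mathcal F_{j-1}$ and $N_{j+1},\dots,N_k$. The polynomial is then an affine function $\Pi_j+\Gamma_j^\top v$ of the pair $v$ being replaced, with
$$\Gamma_j=\Big(2(G\mu)_j+2\sum_{l<j}G_{jl}\xi_l+2\sum_{l>j}G_{jl}N_l,\ \ G_{jj}\Big)^\top,\qquad\sum_jE\|\Gamma_j\|^2\le C.$$
Let $\phi$ have bounded first and second derivatives. Both versions of $v$ are conditionally centred, so only the nonlinear part
$$\phi(\Pi_j+\Gamma_j^\top v)-\phi(\Pi_j)-\phi'(\Pi_j)\Gamma_j^\top v$$
affects the expectation. Its values at $v$ and $v'$ differ by at most $\|\phi''\|_\infty\|\Gamma_j\|^2(\|v\|+\|v'\|)\|v-v'\|$. By Theorem 1(b), step $j$ changes the expectation by $o(1)E\|\Gamma_j\|^2$, uniformly in $j$. Therefore $E\phi(\Pi)-E\phi(\Pi^\circ)\to0$, uniformly over translates of $\phi$.

The inequality of Carbery and Wright (2001) states that every nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\Pr\{|P|\le\epsilon(EP^2)^{1/2}\}\le C\epsilon^{1/2}$, with an absolute constant. Since $\operatorname{var}(\Pi^\circ)\ge2$, it gives
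$$\sup_t\Pr(|\Pi^\circ-t|\le\epsilon)\le C\epsilon^{1/2}.$$
Approximating indicators of half-lines by smooth functions, and using $T-\Pi=o_p(1)$, proves (b). ∎

## 5 Multivariate rank-score test

The statistic of De Santis et al. (2025) is
$$T_n=S_n^\top(V_n\Delta)^{-1}S_n,\qquad S_{nj}=n^{-1/2}\sum_id_i\{\hat a_{ij}-(1-\tau_j)\}.$$
It differs from $\|u\|^2$ only through the $p$ interpolated observations at each level. These enter through the bounded quantities
$$r_j=\sum_{i\in h_j}d_i\hat a_{ij},\qquad e_j=\sum_{i\in h_j}d_i,$$
and $n^{1/2}S_n=W(d)+r$. The next lemma controls the cross products of $r$ and $W(d)$.

**Lemma 4.** *In the setting of Theorem 1(a), let $\alpha_j$ be $\mathcal F_{j-1}$-measurable, with $|\alpha_j|\le A_j$ for a nonrandom vector $A$. Then*
$$\sum_{j=1}^{k+1}\alpha_j\frac{\nabla W_j(c)}{n\pi_j}=o_p(\|A\|).$$

*Proof.* By the definition of $L$,
$$\frac{\nabla W_j(c)}{n\pi_j}=\Big(\frac{\kappa_{j-1}}{\kappa_jn\pi_j}\Big)^{1/2}n^{-1/2}\{LW(c)\}_j-\frac{\kappa_{j-1}W_{j-1}(c)}n,$$
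where the first term is absent for $j=k+1$. The last term vanishes for $j=1$ and is otherwise $O(\delta_{j-1})$ on $\Omega$. By (2), these terms contribute $O_p(\varepsilon_n\|A\|)$.

The leading coefficient in the first term is at most $m^{-1/2}$. Decompose $n^{-1/2}LW(c)$ by Theorem 1(a). By orthogonality, the martingale part contributes $O_p(m^{-1/2}\|A\|)$. The drift and the remainder have norm $O_p(\ell^{1/2})$, so they contribute $O_p(\delta\|A\|)$. ∎

**Theorem 3.** *Let Assumptions 1–4 hold and suppose that*
$$\sum_{j=1}^{k+1}\frac1{n\pi_j}=o(k^{1/2}).\tag{13}$$
*Then $d_K\{T_n,\chi^2_k(\zeta_n)\}\to0$. In particular, under Assumptions 1–3 and the null hypothesis, if $\tau_j=j/(k+1)$ and $k=o(n^{2/3})$, then*
$$\sup_t|\Pr(T_n\le t)-\Pr(\chi^2_k\le t)|\to0.$$

*Proof.* We first derive an expansion that does not require (13). Write $W=W(d)$. By (1),
$$T_n=\|u\|^2+R_n+\frac2{V_n}\sum_{j=1}^{k+1}\frac{r_j\nabla(W+e)_j-r_{j-1}\nabla W_j}{n\pi_j},$$
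where
$$R_n=\frac1{V_n}\sum_{j=1}^{k+1}\frac{(\nabla r_j)^2-2r_j\nabla e_j}{n\pi_j}.\tag{14}$$
By (3), $r_j$ is determined by which observations lie below, on and above the $j$th fit. It is therefore $\mathcal F_j$-measurable. By Lemma 4, the terms $r_{j-1}\nabla W_j$ contribute $o_p(k^{1/2})$.

For the other terms, reverse the problem. Replace the responses and null values by their negatives, and each $\tau_j$ by $1-\tau_j$. Assumptions 1–4 are preserved, and $-\hat\gamma_j$ is the lexicographically largest minimizer, so Section 4 applies. The centred rounded scores of the reversed problem are
$$\mathbf 1\{Y_i<\hat y_{ij}\}-\tau_j=-b_{ij}-\mathbf 1\{i\in h_j\}.$$
Its score vector is thus $-(W+e)$, read in reverse order. In that order, level $j$ precedes level $j-1$, so $r_j$ is predictable for the increment $\nabla(W+e)_j$. Lemma 4 again gives a contribution $o_p(k^{1/2})$.

It remains to compare $\|u\|^2$ with $Q_I(u,q)$. Write $d_i^2=c_i+z_i^\top\lambda'$, where $\sum_ic_iz_i/\sigma_i=0$. Both $c$ and $\lambda'$ have bounded entries. By (3), $W_j(d^2)=W_j(c)-r_j'$, where $r_j'=\sum_{i\in h_j}\hat a_{ij}z_i^\top\lambda'$ is bounded. Insert this in (9), and use $\nu_jW_j(d^2)/n=O(\delta_j)$, (2) and Lemma 4. For every nonrandom $A\in\mathbb R^k$ we obtain
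$$\sum_{j=1}^kA_j(q_j-1)=\frac1{V_n}\sum_{j=1}^kA_j\frac{\kappa_{j-1}}{\kappa_j}\frac{\nabla r_j'}{n\pi_j}+o_p(\|A\|).\tag{15}$$
Let $R_n'$ be the first term on the right when all $A_j=1$. We have shown that
$$T_n=Q_I(u,q)+R_n+R_n'+o_p(k^{1/2}).\tag{16}$$
Now $|R_n|+|R_n'|\le C\sum_j1/(n\pi_j)$ and $s_I\ge k^{1/2}$. Under (13), the first claim follows from Theorem 2(b).

For equally spaced levels, (13) is equivalent to $k=o(n^{2/3})$. Under the null hypothesis this also implies Assumption 4. ∎

For fixed levels, Theorem 3 gives the central and noncentral limits of De Santis et al. (2025) under the present assumptions. In their notation, our drift factor is $J_n=1/(C_n^{-1})_{11}$, the reciprocal of the factor printed in their Theorem 3.

On an equally spaced grid, $\kappa_{j-1}/\kappa_j$ is monotone in $j$ and lies in $[0,1]$. Summation by parts then gives
$$R_n'=O(1/m).\tag{17}$$
The term $R_n$ does not cancel in this way. We compute it for the test of an interaction in a balanced $2\times2$ design.

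**Theorem 4.** *Let $\tau_j=j/(k+1)$ and $n=(k+1)m$, where $m$ is a multiple of four, $k\to\infty$ and $m/\log^3n\to\infty$. Let $z_i=(1,z_{i2},z_{i3})^\top$, with $(z_{i2},z_{i3})$ taking each value in $\{-1,1\}^2$ for $n/4$ units, and let $x_i=z_{i2}z_{i3}$. Let the responses be independent and uniform on $(0,1)$, and let $\beta_0=0$, so that every hypothesis is true. If $k^{3/2}/n\to c\in[0,\infty]$, then*
$$\Pr(T_n>\chi^2_{k,1-\alpha})\to1-\Phi(z_{1-\alpha}-\sqrt2\,c),$$
*where $\chi^2_{k,1-\alpha}$ and $z_{1-\alpha}$ are the $(1-\alpha)$-quantiles of $\chi_k^2$ and of the standard normal distribution $\Phi$. The limit exceeds $\alpha$ for every $c>0$ and equals one for $c=\infty$.*

*Proof.* Here $d=X$ and $V_n=1$. By (16), (17) and Theorem 2, it suffices to prove that $R_n=\{2+o_p(1)\}k^2/n$.

*Solving the linear program.* Index the four cells by the value $x$ of $x_i$, called the side, and by the sign of $z_{i2}$. Let $Y^{x,\pm}_{(s)}$, $s\le n_0=n/4$, be the order statistics in a cell, with $Y^{x,\pm}_{(0)}=0$. A null fit is any four values $\hat y^{x,\pm}$ such that $\hat y^{x,+}+\hat y^{x,-}$ is the same on both sides. This common sum is twice the intercept. For a given intercept, the second coefficient increases with $\hat y^{+,+}+\hat y^{-,+}$.

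For each side, form the increasing sequence
$$A^x_{2s-1}=Y^{x,-}_{(s)}+Y^{x,+}_{(s-1)},\qquad A^x_{2s}=Y^{x,-}_{(s)}+Y^{x,+}_{(s)},\qquad s\ge1.$$
Merge the two sequences, and call a point even if its index on its own side is even. Let $A^*$ be the $(jm/2)$th even point and let $\iota_j\in\{-1,1\}$ be its side. Let $o_j\in\{0,1\}$ be the parity of the number of points of the other side below $A^*$. Let $s_x$ count the even points of side $x$ that are at most $A^*$, and suppose for now that $1\le s_\pm<n_0$.

Give score $0$ to the $s_x$ smallest observations in each cell of side $x$, and score $1$ to the others. These scores satisfy (3), because $2(s_++s_-)=n\tau_j$. Since $A^x_{2s_x}\le A^*<A^x_{2s_x+2}$ on both sides, there are null fits with
$$Y^{x,\pm}_{(s_x)}\le\hat y^{x,\pm}\le Y^{x,\pm}_{(s_x+1)}$$
in all four cells. By complementary slackness, the scores are the rank-scores and these fits are exactly the minimizers.

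The lexicographically smallest minimizer has common sum $A^*$. On side $\iota_j$ it interpolates two observations, both with score $0$. On side $x=-\iota_j$ it takes $\hat y^{x,+}$ as small as possible. It therefore interpolates $Y^{x,+}_{(s_x)}$, with score $0$, if $o_j=0$, and $Y^{x,-}_{(s_x+1)}$, with score $1$, if $o_j=1$. Hence
$$e_j=\iota_j,\qquad r_j=-\iota_jo_j.\tag{18}$$

*A Poisson model.* Replace the four sets of order statistics by independent Poisson processes of rate $n_0$, and define $e_j,r_j$ by (18). Then $A^+$ and $A^-$ are independent Poisson processes of equal rate, so the sides of the merged points are independent fair signs.

The pair (side, parity) at successive even points is a Markov chain on four states. From parity $0$, the next state is uniform. From $(\iota,1)$, it is $(-\iota,0)$ with probability $1/2$, and each of $(\pm1,1)$ with probability $1/4$. After two steps the state is uniform, whatever the starting state.

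As $m/2\ge2$, the pairs $(\iota_j,o_j)$ are independent and uniform. The variables
$$\Theta_j=(\nabla r_j)^2-2r_j\nabla e_j,\qquad j\ge2,$$
are then bounded and one-dependent, with mean $2Er_j^2-2E(r_je_j)=1+1=2$.

Fix $\epsilon\in(0,1/4)$, and let $k'=\lfloor(1-2\epsilon)k\rfloor$ and $s^*=\lfloor(1-\epsilon)n_0\rfloor$. Consider the event that $1\le s_\pm<s^*$ for every $j\le k'$ and that the average of $\Theta_2,\dots,\Theta_{k'}$ is within $\epsilon$ of $2$. The counts $s_\pm$ are monotone in $j$, so the law of large numbers shows that this event has probability tending to one. It depends only on the first $s^*$ points of each cell.

*Return to order statistics.* For the first $s^*$ points of one cell, the ratio of the order-statistic density to the Poisson density is
$$\frac{\Pr[\mathrm{Poisson}\{n_0(1-y)\}=n_0-s^*]}{\Pr\{\mathrm{Poisson}(n_0)=n_0\}}\le C\epsilon^{-1/2},$$
where $y<1$ is the last of these points. The ratio is zero if $y\ge1$, and the bound follows from Stirling's formula. The event above therefore also has probability tending to one in the original model.

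The remaining $2\epsilon k+O(1)$ numerators in (14) are bounded, and $n\pi_j=m$. Letting $\epsilon\downarrow0$ gives $R_n=\{2+o_p(1)\}k/m$, as required. ∎

In this example the FWER defined in Section 3 equals the rejection probability in Theorem 4. The theorem makes no claim about errors counted on the individual hypotheses alone.

## 6 Generalized multivariate rank-score test

The expansion (16) suggests how to pass the threshold. Rounding the scores removes $R_n$, and subtracting the observed diagonal terms removes $R_n'$. Residual signs are already used by Song et al. (2017). The second step is analogous to the modification of Pearson's statistic for sparse tables by Zelterman (1987).

Let $B$ be any nonzero, nonrandom, positive semidefinite $k\times k$ matrix, and put $G=L^{-\top}BL^{-1}$ and $\tilde S_n=n^{-1/2}W(d)$. Define
$$T_n^*=\frac{S_n^\top BS_n}{V_n},\qquad\tilde T_n^*=\frac{\tilde S_n^\top B\tilde S_n}{V_n}-\sum_{j=1}^kG_{jj}(q_j-1).$$
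Up to the factor $V_n$, the first is the generalized statistic of De Santis et al. (2025). The second needs no further quantile regression fits.

Let $T^\circ=S^\top BS/V_n$, with $S\sim\mathcal N(g,V_n\Delta)$. Under the null hypothesis, $T^\circ$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $B\Delta$.

**Theorem 5.** *Let Assumptions 1–4 hold, and let $B$ depend on $n$ in any way.*

*(a) $d_K(\tilde T_n^*,T^\circ)\to0$. Under the null hypothesis with equally spaced levels, this covers every $k=o(n/\log^3n)$.*

*(b) If $\sum_j1/(n\pi_j)\to0$, then also $d_K(T_n^*,T^\circ)\to0$.*

*(c) If $\tau_j=j/(k+1)$, then $d_K\{\tilde S_n^\top(V_n\Delta)^{-1}\tilde S_n,\chi^2_k(\zeta_n)\}\to0$.*

*Proof.* We have $\tilde T_n^*=Q_G(u,q)$, and $T^\circ$ has the law of $(\mu+N)^\top G(\mu+N)$. Thus (a) is Theorem 2(b).

For (b), put $u^\dagger=V_n^{-1/2}LS_n$. By (1), $\|u^\dagger-u\|^2\le C\sum_j1/(n\pi_j)\to0$. By (15) with $A_j=G_{jj}$ and the Cauchy–Schwarz inequality, $\sum_jG_{jj}(q_j-1)=o_p(s_G)$. Hence $T_n^*=Q_G(u^\dagger,q)+o_p(s_G)$, and Theorem 2 applies.

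For (c), equations (15) and (17) give $\|u\|^2=Q_I(u,q)+o_p(k^{1/2})$, and Theorem 2(b) applies again. ∎

By the reversal used in Theorem 3, part (c) also holds when zero residuals are counted as positive. It therefore justifies QRank on fine equally spaced grids in the homoscedastic model.

In practice the scales are unknown. No density estimate is needed: let $\hat\sigma_i$ be the difference between the fitted values of the full quantile regressions at levels $3/4$ and $1/4$.

**Proposition 1.** *Theorems 3–5 remain true when $d$, $V_n$ and $q$ in the statistics are computed from $\hat\sigma_i$ in place of $\sigma_i$.*

*Proof.* Put $\epsilon=(\log n/n)^{1/2}$. Apply the convexity argument of Lemma 3 at the two quartiles, with regressors $(x_i,z_i)$ and no offset. It gives
$$\hat\sigma_i/\sigma_i=F^{-1}(3/4)-F^{-1}(1/4)+O_p(\epsilon)$$
uniformly in $i$. A common factor does not affect $d$. Hence $\hat d=d+Z\hat\lambda$ with $\|\hat\lambda\|=O_p(\epsilon)$, and $\hat V_n/V_n=1+O_p(\epsilon)$.

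By (3), $S_n$ is unchanged and the $W_j(d)$ change by $O_p(\epsilon)$, uniformly in $j$. By (9) with $c=1$, the $q_j$ also change by $O_p(\epsilon)$ uniformly. Theorem 1 and (1) give $\|u\|^2+\|LS_n\|^2=O_p(k+\zeta_n)$.

The vectors $u$, $V_n^{-1/2}LS_n$ and $q$ therefore change in norm by $O_p\{\epsilon(k+\zeta_n)^{1/2}\}$. This is $o_p(1)$ by Assumption 4 and $k\le n/m$, so Theorem 2(a) applies. Similarly, $T_n$ and $\|u\|^2$ change by $O_p\{\epsilon(k+\zeta_n)\}=o_p(s_I)$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold, with known or estimated scales. Consider $K$ levels, and let $m_K$ be the value of $m$ for the full grid. If $m_K/\log^3n\to\infty$, closed testing with level-$\alpha$ local tests based on $\tilde T_n^*$ satisfies $\limsup\mathrm{FWER}\le\alpha$. This holds for every sequence of sets of true hypotheses and every prespecified choice of weighting matrices. If also $K^{1/2}/m_K\to0$, the same is true for local tests based on $T_n$.*

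*Proof.* By Section 3, only the local test for $\mathcal K_0$ matters, and we may assume that this set is nonempty. For its grid, $\zeta_n=0$, $m\ge m_K$ and $k\le K$. Thus Assumption 4 holds, and the sum in (13) is at most $2k/m_K$. Apply Theorem 5(a) or Theorem 3, together with Proposition 1. ∎

## 7 Discussion

The chi-squared calibration of the multivariate rank-score test holds far beyond a fixed grid. Its limit is set by the $p$ observations interpolated at each level. On an equally spaced grid their accumulated effect can be of order $k^2/n$, which matches the standard deviation of $\chi^2_k$ when $k$ is of order $n^{2/3}$. Once this effect is removed, slightly more than $\log^3n$ observations between consecutive levels suffice.

Validity does not mean that a finer grid is always more powerful. For the inverse-covariance weighting, Theorem 3 shows that nontrivial power requires $\zeta_n$ of order at least $k^{1/2}$. On equally spaced grids, Assumption 4 covers this order when $k^2\log n=o(n)$. For smooth effects other weights may be preferable, and Theorem 5(a) allows any of them, provided that the choice is made before seeing the responses.

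Several questions remain open. We do not claim that the factor $\log^3n$, or the condition in Theorem 5(b), is optimal. We have also kept $p$ fixed and the covariates bounded. Lemma 1 needs neither these restrictions nor the location-scale form, so it may be useful in more general quantile models.
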